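\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\textbf{An Elementary Proof of the Liu--Manzie--Dower Bounds for a Class of Linear Time-Varying Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

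\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the value function bounds of Liu, Manzie, and Dower for linear time-varying zero-sum games with compact convex control sets and a convex Lipschitz terminal cost. The hypotheses and conclusions are the original ones. The lower bound always holds, and the upper bound holds when the Minkowski difference of the players' input sets is non-empty. When adding the subtracted set back to this difference restores the minimiser's input set, bounds built from extremal trajectories are exact along them. The upper bound is obtained from a one-step estimate for the least tracking error achievable against a fixed strategy. The lower bound and exactness then follow by differentiating an affine function along a trajectory. No Hamilton-Jacobi theory, comparison principle, feedback construction, or continuity of set-valued maps is needed.
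\end{abstract}

\section{Introduction}
\label{sec:intro}

The value function of a zero-sum differential game records the cost that a player can guarantee from each initial time and state. It is the viscosity solution of a Hamilton-Jacobi (HJ) equation \cite{ES,BCD} and can be approximated on a grid \cite{MBT}, at a cost that grows exponentially with the state dimension. Guaranteed bounds that are described by finitely many trajectories are therefore of interest.

Liu, Manzie, and Dower \cite{LMD} constructed such bounds for linear time-varying (LTV) games with a convex Lipschitz terminal cost. Their upper bound, which extends an earlier single-player construction cited there, uses trajectories of a system controlled from a non-empty `trimmed' set, the Minkowski difference of the players' input sets. Their lower bound is a maximum of affine functions and extends the polytopic approximations of \cite{HST}. The proof in \cite{LMD} verifies that the bounds are a viscosity supersolution and subsolution, and then invokes the HJ characterisation of the value and a comparison principle. To show that the bounds are tight, a second value function is shown to solve a second HJ equation, and uniqueness is used to identify the two. Several lemmas on set-valued maps support these steps.

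Two classical methods offer other routes to an upper bound. In Pontryagin's method \cite{Pontryagin}, see also \cite{Hajek}, the minimiser uses the Minkowski difference to cancel the opponent's current input. That input is not available to the minimiser in the game of \cite{LMD}, so a further argument is required, such as the theorem that the upper and lower values agree. In the extremal shift method of Krasovskii and Subbotin \cite{KS}, the minimiser instead steers towards a stable set by feedback; see \cite{Brunovsky} for feedback strategies in linear games. A concise treatment of extremal shift, for bounded Lipschitz dynamics, is given in \cite{MO}. It compares pairs of trajectories, projects onto the stable set, builds a strategy inductively, and accumulates the errors by a discrete Gr\"onwall estimate.

In this paper, the main results of \cite{LMD}, namely Theorems 3 and 4 and Corollaries 1 and 2 there, are proved from the definition of the value under unchanged hypotheses. The only estimate is Lemma \ref{lem:track}. A strategy of the maximiser is fixed, and the squared error in tracking a trimmed trajectory is minimised over all open-loop controls. This infimum can increase by only $O(\eta^2)$ over a time step $\eta$, so it stays at zero. Convexity of the cost then gives the upper bound, and one open-loop input of the maximiser gives the lower bound. Under the additional hypothesis used in \cite{LMD} for tightness (Assumption \ref{ass:sum} below), the two bounds take the same value along an extremal trajectory, which forces the value function to equal both.

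The bounds are due to \cite{LMD}, and the trimmed set goes back to \cite{Pontryagin}. Expanding a squared distance and choosing the input to make the cross term non-positive is the idea behind extremal shift \cite{KS}, \cite[Lem 1.1]{MO} and Blackwell's approachability theorem \cite{Blackwell}, and Lemma \ref{lem:track} is classical in substance. The contribution here is the shortened argument. Working with the infimum removes the need to construct a strategy or a stable set, and transporting the error to the terminal time removes the Gr\"onwall estimate. Beyond linear differential equations and basic convexity, the only result quoted is the measurable maximum theorem, which is also used in \cite{LMD}.

Section \ref{sec:prelim} sets out the game and the assumptions. Section \ref{sec:main} contains the complete proof of the bounds and their tightness. Section \ref{sec:app}, on which that proof does not depend, recovers the viscosity properties of the bounds and the reduction to a single-player problem. The reachability application and the algorithms of \cite{LMD} are not revisited.

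\section*{Notation}

The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$, matrices carry the induced norm, and $P'$ is the transpose of $P$. For $Y,Z\subseteq\R^n$, write $Y\oplus Z\doteq\{y+z\,|\,y\in Y,\,z\in Z\}$ and $Y\ominus Z\doteq\{c\in\R^n\,|\,c+Z\subseteq Y\}$, and let $\mathrm{conv}(Y)$ be the convex hull of $Y$. For convex $g:\R^n\to\R$, the subdifferential $\partial g(\bar x)$ is the non-empty set of $p$ such that $g(x)\geq g(\bar x)+\ip{p}{x-\bar x}$ for all $x$. It equals the set $D^-g(\bar x)$ used in \cite{LMD}; see \cite[Prop 8.12]{RW}.

\section{Preliminaries}
\label{sec:prelim}

Let $A$, $B$, and $E$ be continuous matrix functions on $[0,T]$ of sizes $n\times n$, $n\times m$, and $n\times\ell$. Let $\bU\subset\R^m$ and $\bD\subset\R^\ell$ be non-empty, compact, and convex. For $t\in[0,T]$, the controls of players I and II form the sets $\sU[t,T]$ and $\sD[t,T]$ of measurable maps from $[t,T]$ to $\bU$ and $\bD$, respectively. Given such controls $u$ and $d$, let $\xi^{u,d}_{t,x}$ solve
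\begin{equation}
\dot\xi(s)=A(s)\xi(s)+B(s)u(s)+E(s)d(s)\quad\text{a.e. }s\in(t,T),\qquad \xi(t)=x.
\label{eq:system}
\end{equation}
The state-transition matrix of $\dot\xi=A\xi$ is written $\Phi_A(\cdot,\cdot)$.

\begin{definition}
A map $\delta:\sU[t,T]\to\sD[t,T]$ is a non-anticipative strategy if, for every $s\in[t,T]$, controls that agree a.e.\ on $[t,s]$ have images that agree a.e.\ on $[t,s]$. These maps form the set $\Delta[t,T]$.
\end{definition}

For a continuous terminal cost $g:\R^n\to\R$, the value function is
\begin{equation}
v(t,x)\doteq\sup_{\delta\in\Delta[t,T]}\ \inf_{u\in\sU[t,T]}g\big(\xi^{u,\delta[u]}_{t,x}(T)\big).
\label{eq:value}
\end{equation}

\subsection{Measurable Selections}

Pointwise optimal inputs will be chosen using the following case of the measurable maximum theorem \cite[Thm 18.19]{AB}.

\begin{theorem}
\label{thm:select}
Let $S$ be a compact subset of a Euclidean space, and let $K\subset S\times\R^b$ be compact with every section $K_s\doteq\{y\,|\,(s,y)\in K\}$, $s\in S$, non-empty. If $\varphi:S\times\R^b\to\R$ is continuous, then there is a Borel map $\sigma:S\to\R^b$ such that $\sigma(s)\in\argmin_{y\in K_s}\varphi(s,y)$ for all $s\in S$.
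\end{theorem}

The measurability hypothesis of \cite{AB} is met because $\{s\,|\,K_s\cap F\neq\emptyset\}$ is compact for every closed set $F$.

\subsection{The Trimmed System}

The trimmed control set is
\begin{equation}
\bW(s)\doteq B(s)\bU\ominus(-E(s)\bD)=\bigcap_{d\in\bD}\big(B(s)\bU+E(s)d\big).
\label{eq:W}
\end{equation}
As an intersection of convex sets, $\bW(s)$ is convex. The graph of $\bW$ is compact, being the intersection over $d\in\bD$ of the compact sets $\{(s,B(s)u+E(s)d)\,|\,s\in[0,T],\,u\in\bU\}$. Let $\sW[t,T]$ consist of the measurable maps $\omega$ with $\omega(s)\in\bW(s)$ for all $s\in[t,T]$, and let $\xi^\omega_{t,x}$ solve
\begin{equation}
\dot\xi(s)=A(s)\xi(s)+\omega(s)\quad\text{a.e.}
\label{eq:trimmed}
\end{equation}
with $\xi(t)=x$. The hypotheses below are Assumptions 2--4 of \cite{LMD}. Each result states which of them it uses.

\begin{assumption}
\label{ass:g}
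The cost $g$ is convex and $L_g$-Lipschitz for some $L_g\geq0$.
\end{assumption}

\begin{assumption}
\label{ass:W}
$\bW(s)\neq\emptyset$ for every $s\in[0,T]$.
\end{assumption}

\begin{assumption}
\label{ass:sum}
$\bW(s)\oplus(-E(s)\bD)=B(s)\bU$ for every $s\in[0,T]$.
\end{assumption}

Under Assumption \ref{ass:W}, Theorem \ref{thm:select} with $\varphi=0$ shows that $\sW[t,T]$ is non-empty. Assumption \ref{ass:sum} is known in the literature on pursuit games as complete sweeping.

\begin{remark}
\label{rem:discontinuous}
Assumption \ref{ass:W} does not make $\bW$ continuous, contrary to \cite[Lem 8]{LMD}. Take $\bU=\{u\in\R^2\,|\,|u_1|+|u_2|\leq1\}$, $\bD=[-1,1]$, $B(s)=\mathrm{diag}(1,s)$, and $E(s)=(0,s)'$. For $s>0$, the condition $\omega\in\bW(s)$ reads $|\omega_1|+(|\omega_2|+s)/s\leq1$, so $\bW(s)=\{0\}$. However, $\bW(0)=[-1,1]\times\{0\}$. The proofs below do not use continuity of $\bW$, so they confirm that the main results of \cite{LMD} are unaffected.
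\end{remark}

\section{Main Results}
\label{sec:main}

Both bounds are built from levels $\gamma_1,\ldots,\gamma_N$ and points $\bar x_{i,k}\in\R^n$ with
\[
g(\bar x_{i,k})=\gamma_k,\qquad k\in\{1,\ldots,N\},\quad i\in\{1,\ldots,n_k\}.
\]
The points need not be distinct. The upper bound assigns a trimmed trajectory to each point, and the lower bound assigns a subgradient.

\subsection{Upper-bounding the Value Function}

Choose any $\omega_{i,k}\in\sW[0,T]$, and let $\xi_{i,k}$ solve \eqref{eq:trimmed} with control $\omega_{i,k}$ and terminal state $\xi_{i,k}(T)=\bar x_{i,k}$. The upper bound of \cite{LMD} is
\begin{equation}
\bar v(t,x)\doteq\min_{k}\ \min_{y\in\Omega_k(t)}\big\{\gamma_k+L_g\norm{\Phi_A(T,t)(x-y)}\big\},\qquad
\Omega_k(t)\doteq\mathrm{conv}\big(\{\xi_{i,k}(t)\}_{i=1}^{n_k}\big).
\label{eq:upper}
\end{equation}
At a given time $t$, this definition and the proofs in this section involve the controls only on $[t,T]$. The first step is to show that player I can approach the endpoint of any trimmed trajectory, whichever strategy player II has chosen.

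\begin{lemma}
\label{lem:track}
Let Assumption \ref{ass:W} hold. Then, $v(t,x)\leq g\big(\xi^\omega_{t,x}(T)\big)$ for all $(t,x)\in[0,T]\times\R^n$ and $\omega\in\sW[t,T]$.
\end{lemma}

\begin{proof}
Fix $\delta\in\Delta[t,T]$. For $u\in\sU[t,T]$ and $s\in[t,T]$, define
\[
e_u(s)\doteq\int_t^s\Phi_A(T,\tau)\big(B(\tau)u(\tau)+E(\tau)\delta[u](\tau)-\omega(\tau)\big)\,d\tau,
\qquad r(s)\doteq\inf_{u\in\sU[t,T]}\norm{e_u(s)}^2.
\]
By variation of constants, $e_u(T)=\xi^{u,\delta[u]}_{t,x}(T)-\xi^\omega_{t,x}(T)$. Since $g$ is continuous and $\delta$ is arbitrary, it suffices to show that $r(T)=0$.

Let $G(\tau)\doteq\Phi_A(T,\tau)B(\tau)$. By \eqref{eq:W}, $\omega(\tau)-E(\tau)\delta[u](\tau)\in B(\tau)\bU$. Hence, for every $u$,
\begin{equation}
\dot e_u(\tau)\in G(\tau)\big(u(\tau)-\bU\big)\quad\text{a.e.},
\label{eq:error}
\end{equation}
and in particular $\norm{\dot e_u}\leq M\doteq\mathrm{diam}(\bU)\max_\tau\norm{G(\tau)}$ a.e.

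Take $t\leq s\leq s+\eta\leq T$ and any $u\in\sU[t,T]$, and put $p\doteq e_u(s)$. By Theorem \ref{thm:select}, there is a control $\hat u$ that equals $u$ on $[t,s]$ and minimises $\ip{p}{G(\tau)\,\cdot\,}$ over $\bU$ at each $\tau>s$. As $\delta$ is non-anticipative, $e_{\hat u}(s)=p$. By \eqref{eq:error}, $\ip{p}{\dot e_{\hat u}(\tau)}\leq0$ for a.e.\ $\tau>s$. Expanding the square therefore gives
\[
r(s+\eta)\leq\Big\lVert p+\int_s^{s+\eta}\dot e_{\hat u}(\tau)\,d\tau\Big\rVert^2\leq\norm{e_u(s)}^2+M^2\eta^2.
\]
Taking the infimum over $u$ yields $r(s+\eta)\leq r(s)+M^2\eta^2$. Since $r(t)=0$, summing over $J$ equal steps gives $r(T)\leq M^2(T-t)^2/J$ for every $J$. Thus, $r(T)=0$.
\end{proof}

The following is \cite[Thm 3]{LMD}.

\begin{theorem}
\label{thm:upper}
Let Assumptions \ref{ass:g}--\ref{ass:W} hold. Then, $v\leq\bar v$ on $[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
Fix $(t,x)$. Let the minimum in \eqref{eq:upper} be attained at the index $k$ and the convex combination $y=\sum_i\theta_i\xi_{i,k}(t)$. Set
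\begin{equation}
\hat\omega\doteq\sum_i\theta_i\omega_{i,k},\qquad\hat\xi\doteq\sum_i\theta_i\xi_{i,k},\qquad\xi\doteq\xi^{\hat\omega}_{t,x}.
\label{eq:mix}
\end{equation}
Each $\bW(s)$ is convex, so $\hat\omega\in\sW[t,T]$. Both $\xi$ and $\hat\xi$ solve \eqref{eq:trimmed} with this control, so
\begin{equation}
\Phi_A(T,s)\big(\xi(s)-\hat\xi(s)\big)=\xi(T)-\hat\xi(T),\qquad\forall s\in[t,T].
\label{eq:parallel}
\end{equation}
Convexity of $g$ gives $g(\hat\xi(T))\leq\gamma_k$. By Lemma \ref{lem:track}, the Lipschitz property, and \eqref{eq:parallel} at $s=t$,
\[
v(t,x)\leq g(\xi(T))\leq\gamma_k+L_g\norm{\xi(T)-\hat\xi(T)}=\bar v(t,x).\qedhere
\]
\end{proof}

\subsection{Lower-bounding the Value Function}

Define the continuous function
\[
h(s,p)\doteq\min_{u\in\bU}\ip{p}{B(s)u}+\max_{d\in\bD}\ip{p}{E(s)d}.
\]
Choose any $p_{i,k}\in\partial g(\bar x_{i,k})$, and let $(\lambda_{i,k},q_{i,k})$ be the solution on $[0,T]$ of
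\begin{equation}
\dot\lambda(s)=-A'(s)\lambda(s),\quad\dot q(s)=-h(s,\lambda(s)),\qquad
\lambda(T)=p_{i,k},\quad q(T)=\gamma_k-\ip{p_{i,k}}{\bar x_{i,k}}.
\label{eq:adjoint}
\end{equation}
The lower bound of \cite{LMD} is
\begin{equation}
\vlo(t,x)\doteq\max_{i,k}\vlo_{i,k}(t,x),\qquad\vlo_{i,k}(t,x)\doteq\ip{\lambda_{i,k}(t)}{x}+q_{i,k}(t).
\label{eq:lower}
\end{equation}
The terminal conditions give $\vlo_{i,k}(T,\cdot)\leq g$ and $\vlo_{i,k}(T,\bar x_{i,k})=\gamma_k$. If $\dot\xi=A\xi+f$ with $f$ bounded and measurable, then $s\mapsto\vlo_{i,k}(s,\xi(s))$ is absolutely continuous. The terms containing $A$ cancel in its derivative, leaving
\begin{equation}
\tfrac{d}{ds}\,\vlo_{i,k}(s,\xi(s))=\ip{\lambda_{i,k}(s)}{f(s)}-h(s,\lambda_{i,k}(s))\quad\text{a.e.}
\label{eq:derivative}
\end{equation}

Tightness concerns the solutions of the terminal value problem \cite[Eq.\ (37)]{LMD}, which are named as follows.

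\begin{definition}
\label{def:extremal}
A triple $(\xi^\star,\lambda,\omega^\star)$ is an extremal on $[t,T]$ ending at $\bar x$ if $\xi^\star$ solves \eqref{eq:trimmed} with control $\omega^\star\in\sW[t,T]$ and $\xi^\star(T)=\bar x$, and
\[
\dot\lambda=-A'\lambda,\qquad\lambda(T)\in\partial g(\bar x),\qquad
\omega^\star(s)\in\argmin_{\omega\in\bW(s)}\ip{\lambda(s)}{\omega}\quad\text{a.e. }s\in(t,T).
\]
\end{definition}

The next result is \cite[Thm 4]{LMD}.

\begin{theorem}
\label{thm:lower}
Let Assumption \ref{ass:g} hold. Then,
\begin{enumerate}[(a)]
\item $\vlo\leq v$ on $[0,T]\times\R^n$; and
\item if Assumptions \ref{ass:W}--\ref{ass:sum} also hold and $(\xi^\star,\lambda_{i,k},\omega^\star)$ is an extremal on $[t,T]$ ending at $\bar x_{i,k}$, then $\vlo(t,\xi^\star(t))=v(t,\xi^\star(t))=\gamma_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Assertion (a).} Fix $(t,x)$, $i$, and $k$. By Theorem \ref{thm:select}, choose $d^\star\in\sD[t,T]$ so that $d^\star(s)$ maximises $\ip{\lambda_{i,k}(s)}{E(s)\,\cdot\,}$ over $\bD$ for each $s$. For any $u\in\sU[t,T]$, the right side of \eqref{eq:derivative} with $f=Bu+Ed^\star$ is non-negative. Hence,
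\[
\vlo_{i,k}(t,x)\leq\vlo_{i,k}\big(T,\xi^{u,d^\star}_{t,x}(T)\big)\leq g\big(\xi^{u,d^\star}_{t,x}(T)\big).
\]
The constant strategy $\delta[u]\doteq d^\star$ is non-anticipative, so $\vlo_{i,k}(t,x)\leq v(t,x)$ by \eqref{eq:value}. Maximising over $i$ and $k$ gives the assertion.

\underline{Assertion (b).} Minimising $\ip{p}{\cdot}$ over both sides of the identity in Assumption \ref{ass:sum} gives
\[
\min_{\omega\in\bW(s)}\ip{p}{\omega}-\max_{d\in\bD}\ip{p}{E(s)d}=\min_{u\in\bU}\ip{p}{B(s)u},
\]
that is, $\min_{\omega\in\bW(s)}\ip{p}{\omega}=h(s,p)$. The right side of \eqref{eq:derivative} with $f=\omega^\star$ therefore vanishes, so $\vlo_{i,k}$ equals $\gamma_k$ along $\xi^\star$. By assertion (a) and Lemma \ref{lem:track},
\[
\gamma_k=\vlo_{i,k}(t,\xi^\star(t))\leq\vlo(t,\xi^\star(t))\leq v(t,\xi^\star(t))\leq g(\xi^\star(T))=\gamma_k.\qedhere
\]
\end{proof}

The remaining statements on tightness, \cite[Cors 1 and 2]{LMD}, now follow.

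\begin{corollary}
\label{cor:tight}
Let Assumptions \ref{ass:g}--\ref{ass:sum} hold and fix $t\in[0,T]$. Then,
\begin{enumerate}[(a)]
\item for every $\bar x\in\R^n$, there is an extremal on $[t,T]$ ending at $\bar x$;
\item if $(\xi_{i,k},\lambda,\omega_{i,k})$ is an extremal on $[t,T]$ for some $\lambda$, then $v(t,\xi_{i,k}(t))=\bar v(t,\xi_{i,k}(t))=\gamma_k$; and
\item if $(\xi_{i,k},\lambda_{i,k},\omega_{i,k})$ is an extremal on $[t,T]$, then
\[
\vlo(t,\xi_{i,k}(t))=v(t,\xi_{i,k}(t))=\bar v(t,\xi_{i,k}(t))=\gamma_k.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
\underline{Assertion (a).} Solve $\dot\lambda=-A'\lambda$ from any $\lambda(T)\in\partial g(\bar x)$. Theorem \ref{thm:select}, applied to the compact graph of $\bW$ with $\varphi(s,\omega)=\ip{\lambda(s)}{\omega}$, provides $\omega^\star$. Solving \eqref{eq:trimmed} backwards from $\bar x$ provides $\xi^\star$.

\underline{Assertion (b).} Neither $v$ nor $\bar v$ depends on the choice of $p_{i,k}$, so take $p_{i,k}=\lambda(T)$. Theorems \ref{thm:lower}(b) and \ref{thm:upper} give $\gamma_k=v(t,\xi_{i,k}(t))\leq\bar v(t,\xi_{i,k}(t))$. The choice $y=\xi_{i,k}(t)$ in \eqref{eq:upper} gives $\bar v(t,\xi_{i,k}(t))\leq\gamma_k$.

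\underline{Assertion (c).} Combine assertion (b) with Theorem \ref{thm:lower}(b).
\end{proof}

\begin{remark}
The same argument measures the loss of tightness under Assumptions \ref{ass:g}--\ref{ass:W} alone, for arbitrary $\omega_{i,k}$. Integrating \eqref{eq:derivative} along $\xi_{i,k}$ and using $\bar v(t,\xi_{i,k}(t))\leq\gamma_k$ yields
\[
0\leq(\bar v-\vlo)(t,\xi_{i,k}(t))\leq\int_t^T\big[\ip{\lambda_{i,k}(s)}{\omega_{i,k}(s)}-h(s,\lambda_{i,k}(s))\big]\,ds.
\]
\end{remark}

\section{Application: Viscosity and Single-player Characterisations}
\label{sec:app}

Two intermediate conclusions of \cite{LMD} are of interest in their own right, and both follow quickly from the constructions above. The first concerns the HJ equation
\begin{equation}
-\phi_t+H(t,x,\nabla\phi)=0\quad\text{on }(0,T)\times\R^n,
\label{eq:HJ}
\end{equation}
in which
\[
H(t,x,p)\doteq\max_{u\in\bU}\min_{d\in\bD}\ip{-p}{A(t)x+B(t)u+E(t)d}=-\ip{p}{A(t)x}-h(t,p).
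\]

\begin{definition}
Let $\phi:[0,T]\times\R^n\to\R$ be continuous and let $(t,x)\in(0,T)\times\R^n$. A pair $(a,p)\in\R\times\R^n$ belongs to $D^-\phi(t,x)$ if
\[
\phi(s,y)\geq\phi(t,x)+a(s-t)+\ip{p}{y-x}+o(|s-t|+\norm{y-x})\quad\text{as }(s,y)\to(t,x),
\]
and to $D^+\phi(t,x)$ if the reverse inequality holds. The function $\phi$ is a viscosity supersolution (resp.\ subsolution) of \eqref{eq:HJ} if, at every such $(t,x)$, each $(a,p)\in D^-\phi(t,x)$ satisfies $a\leq H(t,x,p)$ (resp.\ each $(a,p)\in D^+\phi(t,x)$ satisfies $a\geq H(t,x,p)$).
\end{definition}

The following combines \cite[Lems 2 and 5]{LMD}. The trajectory used for assertion (a) is the one used there. The argument is shortened by bounding its velocity with the continuous function $H$ before passing to the limit.

\begin{theorem}
\label{thm:viscosity}
Consider $\bar v$ in \eqref{eq:upper} and $\vlo$ in \eqref{eq:lower}.
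\begin{enumerate}[(a)]
\item Under Assumption \ref{ass:W}, and for any constant $L_g\geq0$, $\bar v$ is a continuous viscosity supersolution of \eqref{eq:HJ}.
\item Under Assumption \ref{ass:g}, $\vlo$ is a continuous viscosity subsolution of \eqref{eq:HJ}.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Assertion (a).} Writing $y=\sum_i\theta_i\xi_{i,k}(t)$ turns each inner minimum in \eqref{eq:upper} into the minimum of a jointly continuous function over a fixed simplex. Thus, $\bar v$ is continuous.

Let $(a,p)\in D^-\bar v(t,x)$ and take $\hat\omega$, $\hat\xi$, and $\xi$ from \eqref{eq:mix}. Since $\hat\xi(s)\in\Omega_k(s)$, \eqref{eq:parallel} gives $\bar v(s,\xi(s))\leq\bar v(t,x)$ for $s\in[t,T]$. Taking a maximiser $d$ of $\ip{p}{E(s)d}$ in \eqref{eq:W} gives $\ip{p}{\hat\omega(s)}\geq h(s,p)$, so $\ip{p}{\dot\xi(s)}\geq-H(s,\xi(s),p)$ a.e. As $\xi$ is Lipschitz, for $\eta\to0^+$,
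\[
0\geq\bar v(t+\eta,\xi(t+\eta))-\bar v(t,x)\geq a\eta-\int_t^{t+\eta}H(s,\xi(s),p)\,ds+o(\eta).
\]
Dividing by $\eta$ and using continuity of $H$ yields $a\leq H(t,x,p)$.

\underline{Assertion (b).} The function $\vlo$ is a finite maximum of continuously differentiable functions, so it is continuous. Let $(a,p)\in D^+\vlo(t,x)$ and let $\vlo_{i,k}$ attain the maximum at $(t,x)$. Then $(a,p)\in D^+\vlo_{i,k}(t,x)$, so $(a,p)$ is the derivative of $\vlo_{i,k}$ at $(t,x)$. By \eqref{eq:adjoint}, $p=\lambda_{i,k}(t)$ and $a=-\ip{p}{A(t)x}-h(t,p)=H(t,x,p)$.
\end{proof}

The second conclusion is the reduction to a single-player problem in \cite[Lem 3(c)]{LMD}. Reductions of this kind are classical for pursuit games \cite{Hajek}.

\begin{corollary}
\label{cor:single}
Let Assumptions \ref{ass:W}--\ref{ass:sum} hold and let $g$ be continuous. Then,
\[
v(t,x)=\inf_{\omega\in\sW[t,T]}g\big(\xi^\omega_{t,x}(T)\big),\qquad\forall(t,x)\in[0,T]\times\R^n.
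\]
\end{corollary}

\begin{proof}
Lemma \ref{lem:track} shows that $v(t,x)$ is at most the infimum. For the reverse inequality, consider the set of $(s,u,d)\in[0,T]\times\bU\times\bD$ with $B(s)u+E(s)d\in\bW(s)$. It is compact, and its section over every $(s,u)$ is non-empty by Assumption \ref{ass:sum}. Theorem \ref{thm:select} gives a Borel selection $d=\sigma(s,u)$. The strategy $\delta[u](s)\doteq\sigma(s,u(s))$ is non-anticipative and satisfies $Bu+E\delta[u]\in\sW[t,T]$ for every $u\in\sU[t,T]$. Against this strategy, every solution of \eqref{eq:system} is a trimmed trajectory, so $v(t,x)$ is at least the infimum.
\end{proof}

\section{Conclusion}

The upper and lower bounds of \cite{LMD} for constrained LTV games, and their tightness along extremals, were derived from the definition of the value under the original assumptions. The derivation rests on the tracking estimate in Lemma \ref{lem:track} and the identity \eqref{eq:derivative}. The viscosity properties of the bounds and the single-player reduction, which were prerequisites in the original proof, were recovered afterwards by short independent arguments.

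\end{document}
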